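\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\si}{s_{init}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}

\title{The price of a valid confidence region\\ in stochastic shortest path problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much regret an optimistic agent pays for planning over a confidence region that contains the true transition function. For stochastic shortest path problems with $N$ states, $A$ actions, $K$ episodes and bounded cost-to-go, the minimax regret is of order $\sqrt{NAK}$, while the known bounds for extended value iteration (EVI) are of order $N\sqrt{AK}$. We prove that the extra factor is unavoidable. Optimism over any valid region computed from the transition counts, with a polynomially small error probability, has regret $\Omega(N\sqrt{AK})$. The region need not be convex or rectangular. For regions built separately at each state-action pair, the best possible regret is $\tilde\Theta(N\sqrt{AK}+N^2A)$ for every $K$.

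This paper then shows that the loss disappears once validity is given up. With smaller radii, EVI is minimax optimal up to logarithmic factors and a lower-order term for the reverse KL, KL, $\chi^2$ and Hellinger divergences. A suitable radius does the same for the $\ell_1$ norm and for the non-monotone operator of Francis-Staite. Both conclusions have counterparts for average-cost problems.
\end{abstract}

\section{Introduction}
In a stochastic shortest path (SSP) problem an agent must reach a goal state at least expected cost \cite{BT}. When the transition function is unknown, the standard approach is optimism: build a confidence region for the transition function, and act optimally for its most favourable member. When the region is a product over state-action pairs, this member is found by extended value iteration (EVI), introduced for average rewards by Jaksch, Ortner and Auer \cite{JOA}.

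The regret bounds for this approach exceed the lower bounds by at least a factor $\sqrt N$, where $N$ is the number of states. This is so for $\ell_1$ balls \cite{JOA}, for KL balls \cite{FCG,TM}, and in the finite horizon framework of Neu and Pike-Burke \cite{NP}. For SSPs with optimal cost-to-go at most $B_*$, Rosenberg et al.\ \cite{RCMK} obtain the leading term $\tilde O(B_*N\sqrt{AK})$ and the lower bound $\Omega(B_*\sqrt{NAK})$. Francis-Staite \cite{FS} writes EVI for SSPs as a convex program, derives operators for six norms and divergences, and introduces a cheaper non-monotone operator $\hat U^{\dagger,0}$. The regret of the new operators is left open there.

The minimax rate has been reached by other means. These include bonuses on values \cite{AOM,CEMR,TZ,ZZC}, constraints involving the optimal bias function \cite{ZJ,BZ}, and optimistic posterior sampling \cite{Tiapkin,XWC}. This leaves the question of why confidence regions fall short. The analysis could be loose, or the divergence badly chosen. Osband and Van Roy \cite{OVR} argue that the product structure is to blame, and that coupled regions would do better at a computational cost. The lower bounds for optimistic algorithms in \cite{SJ,DMMZ} concern gap-dependent regret. We know of no earlier result separating optimism over confidence regions from the minimax rate.

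\subsection{Main results and layout of this paper}
We show that the cause is the requirement that the region contain the true transition function. Section~\ref{sec:setting} sets out the problem and the two classes of regions that we study.

Section~\ref{sec:lower} proves the main result, Theorem~\ref{thm:lower}. For any valid region computed from the transition counts, there is an SSP on which an optimistic agent has regret $\Omega(N\sqrt{AK})$. The reason is that such a region cannot tell whether the costs were fixed before the data were collected or chosen afterwards. It must therefore be wide in the direction of a typical cost-to-go vector. For products of sets built from each pair's own data, the bound is $\Omega(N\sqrt{AK}+N^2A)$, even if the sets may use the costs.

Section~\ref{sec:upper} shows that EVI has regret $\tilde O(B_*\sqrt{NAK}+B_*N^2A)$ for four of the six geometries in \cite{FS}, and for $\hat U^{\dagger,0}$, once the radius is chosen without regard to validity. No bound on $B_*$ is given to the algorithm. The rate is that of \cite{TZ}, whose version for unknown $B_*$ has lower-order term $B_*^3N^3A$. What is new is that ordinary EVI attains it. With a valid radius, the same theorem shows that Theorem~\ref{thm:lower} is tight.

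Section~\ref{sec:upper} uses three known ideas. The first is that a ball of dimension-free radius bounds any one fixed mean. This is the principle of empirical likelihood, used for bandits in \cite{CGMMS}, for robust optimisation in \cite{Lam,DGN}, and for posterior quantiles in \cite{Tiapkin}. The second is the approximate optimism of Lee and Oh \cite{LO}, who use bonuses of order $1/n$. The third is the variance recursion of \cite{AOM,TZ}.

\section{Stochastic shortest paths with unknown transitions}\label{sec:setting}
The states are $\Sc=\{1,\dots,N\}$ together with a goal $g$. State $s$ has an action set $\mathcal A(s)$ of size at most $A$. The costs $c(s,a)\in[c_{\min},1]$ are known, and $c_{\min}>0$. The unknown kernel $P$ assigns to each pair $b=(s,a)$ a distribution $p_b$ on $\Sc\cup\{g\}$.

We assume that $P$ has a proper policy, and write $J^*_P$, or just $J^*$, for its optimal cost-to-go. It vanishes at $g$ and satisfies $J^*_s=\min_a\{c(s,a)+\ip{p_{s,a}}{J^*}\}$ \cite{BT}. Put $B_*=\max_sJ^*_s$. Each episode starts at $\si$ and ends at $g$. The regret $R_K$ is the total cost of $K$ episodes minus $KJ^*(\si)$.

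We realise the process by giving each pair an independent i.i.d.\ stream $X_{b,1},X_{b,2},\ldots\sim p_b$, whose $i$-th entry is the successor at the $i$-th visit. We write $\delta_z$ for the point mass at $z$, $\spn(v)=\max v-\min v$, and
\[
d_H(q,p)=\|\sqrt q-\sqrt p\|_2,\qquad D_{KL}(q,p)=\sum_jq_j\ln\frac{q_j}{p_j},\qquad D_{\chi^2}(q,p)=\sum_j\frac{(q_j-p_j)^2}{p_j}.
\]
Recall that $d_H^2\le D_{KL}\le D_{\chi^2}$ and $d_H(q,p)^2\le\|q-p\|_1$. Throughout, $C$ is a large absolute constant that may change from line to line, and $c_0$ is a small positive one.

\subsection{Extended value iteration}\label{subsec:evi}
Given closed sets $\Pc_b$ of distributions, the EVI operator is
\[
(\hat Ux)_s=\min_a\Big\{c(s,a)+\min_{q\in\Pc_{s,a}}\ip qx\Big\},\qquad x_g=0.
\]
Given empirical distributions $\hat p_b$ and radii $\epsilon_b$, the operator of \cite[\S4.1]{FS} is
\[
(\hat U^{\dagger,0}x)_s=\min_a\Big\{c(s,a)+\max\{\ip{\hat p_{s,a}}x-\epsilon_{s,a}\max(x),\,0\}\Big\}.
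\]

\subsubsection*{EVI with doubling}
\begin{description}
\item[Step 1] For each visited pair $b$, let $n$ be the largest power of two not exceeding its number of visits. Form $\hat p_b$ and $\Pc_b$ from its first $n$ samples. For an unvisited pair, let $\Pc_b$ contain all distributions (for $\hat U^{\dagger,0}$, put $\hat p_b=\delta_g$ and $\epsilon_b=1$).
\item[Step 2] Find a fixed point $x\ge0$ of the operator.
\item[Step 3] Play the minimising actions, across episodes, until the visit count of some pair reaches a power of two. Return to Step 1.
\end{description}

\begin{lemma}\label{lem:compare}
Let $x,v\ge0$ vanish at $g$. Suppose that for each $s$ there are an action $a_s$ and a distribution $q_s$ with $x_s\le c(s,a_s)+\ip{q_s}x$ and $v_s\ge c(s,a_s)+\ip{q_s}v$. Then $x\le v$.
\end{lemma}
\begin{proof}
Let $Q$ be the matrix with rows $q_s$ restricted to $\Sc$. The second inequality gives $c_{\min}\sum_kQ^k\mathbf 1\le v$, so $Q^k\to0$. Hence $x-v\le Q^k(x-v)\to0$.
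\end{proof}

\subsection{Confidence regions and optimistic agents}
A \emph{region} is a rule that assigns a set $\Rc_t$ of kernels to the history at time $t$.

\begin{defn}
A region is \emph{valid at level $\delta$} if, for every SSP and every randomised history-dependent policy, $\Pb(P\in\Rc_t\text{ for all }t)\ge1-\delta$.

It is \emph{count-based} if $\Rc_t$ depends on the history only through the transition counts $(n_t(s,a,s'))_{s,a,s'}$, and does not depend on the costs.

It is \emph{local} if $\Rc_t=\prod_b\Pc_b$, where $\Pc_b$ depends on the history only through the samples observed at $b$. A local region may depend on the costs.
\end{defn}
Both kinds may depend on the state and action sets and on $K$. The usual norm and divergence balls, including all six in \cite{FS}, are count-based and local. A coupled likelihood region $\{\tilde P:\sum_bn_bD_{KL}(\hat p_b,\tilde p_b)\le\beta\}$ is count-based. We assume nothing about the shape of a region.

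\begin{defn}
An agent is \emph{optimistic} for a region if, whenever it plays an action $a$ at $\si$, there is a current or earlier time $u$ such that
\[
c(\si,a)\le J^*_{\tilde P}(\si)\quad\text{for every }\tilde P\in\Rc_u\text{ with a proper policy}.
\]
\end{defn}
This asks very little. It holds if the agent follows a deterministic policy that minimises the cost-to-go from $\si$ jointly over policies and kernels in $\Rc_u$. It also holds if the agent is greedy for a fixed point $x$ of $\hat U$, since $c(\si,a)\le x_{\si}\le J^*_{\tilde P}(\si)$ by Lemma~\ref{lem:compare}. The same argument applies to $\hat U^{\dagger,0}$ and the $\ell_1$ balls of radii $\epsilon_b$.

\section{Lower bounds for valid regions}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $A\ge2$ and $N\ge C\ln A$. Fix a region and an agent that is optimistic for it.
\begin{enumerate}
\item[(a)] Suppose the region is count-based and valid at level $c_0/N^2$, and let $K\ge N^2A$. Then there is an SSP with $B_*\le1$ on which $R_K\ge c_0N\sqrt{AK}$ with probability at least $3/4$.
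\item[(b)] Suppose the region is local and valid at level $1/100$, and let $K\ge1$. Then there is an SSP with $B_*\le1$ on which $R_K\ge c_0(N\sqrt{AK}+N^2A)$ with probability at least $3/4$.
\end{enumerate}
In both cases $c_{\min}\ge c_0/\ln N$.
\end{thm}

\subsection{The instances}\label{subsec:inst}
Let $d$ be the largest power of two with $6d+1\le N$, so that $d\ge N/12$. The initial state has two actions. The \emph{safe} action leads to $g$. The other leads to the root of a complete binary tree with $2d$ leaves, which is descended by deterministic actions.

Each leaf has $A-1$ actions, called \emph{gambles}, so there are $M=2d(A-1)$ in all. Gamble $b$ has a sign vector $\sigma_b\in\{\pm1\}^d$. It leads to an \emph{outcome} state $(j,e)\in\{1,\dots,d\}\times\{\pm1\}$ drawn from $p_{\sigma_b}$, where
\[
p_\sigma(j,e)=\frac{1+\theta e\sigma_j}{2d}.
\]
Each outcome has one action, which leads to $g$. The remaining states are unreachable and lead to $g$ at cost $1$.

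A \emph{tour} from $\si$ through a gamble to $g$ has $\ell=\log_2(2d)+3$ steps, each of cost $1/(4\ell)$. Given $\omega\in\{\pm1\}^d$, call the outcome $(j,e)$ \emph{losing} if $e=\omega_j$, and add $1/2$ to its cost. The safe action costs $\frac12-\frac\theta{12}$. Then $B_*\le1$, and a tour through a gamble with sign vector $\sigma$ has expected cost
\begin{equation}\label{eq:tour}
\frac12+\frac{\theta}{4d}\ip\sigma\omega .
\end{equation}
For $K\ge N^2A$ we set
\[
n_0=\frac{2K}M,\qquad\theta=\frac1{100}\sqrt{\frac d{n_0}}=\frac d{100}\sqrt{\frac{A-1}K}\le\frac1{600}.
\]
We draw the instance at random. The $\sigma_b$ are independent and uniform. Independently, $\zeta$ is uniform on $[-1,1]^d$ and $\omega_j=\operatorname{sign}\zeta_j$. It suffices to prove the probability bounds on average over this draw.

The next lemma constructs a sign vector that explains the data exactly as well as the true one, but makes the gamble look better than the safe action. For a gamble $b$ and $n\ge0$, put
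\[
m_{j,n}=\Eb[\sigma_{b,j}\mid X_{b,1},\dots,X_{b,n}],\qquad
\sigma^{b,n}_j=\begin{cases}+1&\text{if }\zeta_j<m_{j,n},\\-1&\text{otherwise.}\end{cases}
\]
Let $P^{b,n}$ be the kernel obtained from $P$ by replacing $\sigma_b$ with $\sigma^{b,n}$.

\begin{lemma}\label{lem:couple}
\begin{enumerate}
\item[(i)] Given $\sigma^{b,n}$, the samples $X_{b,1},\dots,X_{b,n}$ are i.i.d.\ with law $p_{\sigma^{b,n}}$.
\item[(ii)] With probability at least $0.92$, $\ip{\sigma^{b,n}}\omega\le-d/2$ for all $n\le n_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The likelihood factorises over $j$. So, given the first $n$ samples, the coordinates of $\sigma_b$ are independent with means $m_{j,n}$. The same is true of $\sigma^{b,n}$, because $\zeta$ is independent of the samples. Hence $\sigma^{b,n}$ and $\sigma_b$ have the same joint law with these samples, which proves (i).

For (ii), $m_{j,n}$ is a martingale in $n$ starting at $0$. If its current value is $m$, the next sample is $(j,e)$ with probability $(1+\theta em)/(2d)$, and Bayes' rule then changes it by $\theta e(1-m^2)/(1+\theta em)$. Other samples leave it unchanged. The increment therefore has second moment
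\[
\frac{\theta^2(1-m^2)^2}{d(1-\theta^2m^2)}\le\frac{\theta^2}d .
\]
By Doob's $L^2$ inequality, $m_j^*=\max_{n\le n_0}|m_{j,n}|$ has mean at most $2\theta\sqrt{n_0/d}=0.02$.

If $|\zeta_j|>m_j^*$, then $\sigma^{b,n}_j=-\omega_j$ for all $n\le n_0$. The expected number of other indices is at most $0.02d$. By Markov's inequality it exceeds $d/4$ with probability at most $0.08$.
\end{proof}

On the event in (ii), \eqref{eq:tour} gives
\begin{equation}\label{eq:fake}
J^*_{P^{b,n}}(\si)\le\frac12-\frac\theta8<\frac12-\frac\theta{12}\qquad\text{for all }n\le n_0 .
\end{equation}

\subsection{Count-based regions}
Let $n_b(t)$ be the number of tours through $b$ completed by time $t$, and let $r=\lceil\theta^{-2}\rceil$. Let $F_{b,n}$ be the event that, at some time $t$ in the first $K$ episodes,
\[
n\le n_b(t)<n+r\qquad\text{and}\qquad P^{b,n}\notin\Rc_t .
\]

\begin{lemma}\label{lem:reorder}
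If the region is count-based and valid at level $\delta$, then $\Pb(F_{b,n})\le21\sqrt\delta$.
\end{lemma}
\begin{proof}
Write $\sigma'=\sigma^{b,n}$ and $P'=P^{b,n}$. Let $\Pb'$ be the law obtained by drawing $X_{b,i}$, for $i>n$, from $p_{\sigma'}$ instead of $p_{\sigma_b}$. We first show that $\Pb'(F_{b,n})\le\delta$.

Under $\Pb'$, condition on $P'$. By Lemma~\ref{lem:couple}(i), all the streams then have the law prescribed by $P'$. Given the streams, the law of $\zeta$ depends only on $\sigma'$ and $X_{b,1},\dots,X_{b,n}$. Validity holds for every kernel and every policy, so we may apply it to the kernel $P'$ and the following policy, which depends on $P'$.

The policy first makes $n$ tours through $b$ and stores them. It then draws $\zeta$ from the conditional law above, and starts a copy of the agent with the costs determined by $\zeta$. All transitions before a gamble are deterministic. So at the start of each of the copy's episodes, the policy can compute which gamble, if any, the copy will use. If this is $b$ and a stored tour remains, it shows the copy the next stored tour and does nothing itself. Otherwise it carries out the copy's episode.

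The copy's run, jointly with $\zeta$, has the law of the agent's run under $\Pb'(\,\cdot\mid P')$. Once the copy has completed $n$ tours through $b$, its transition counts equal those of the policy. From then on the two have the same region, because the region depends on nothing else. So on $F_{b,n}$ the policy's region excludes its true kernel $P'$ at some time. This has probability at most $\delta$.

The event $F_{b,n}$ involves only the first $n+r$ entries of the stream of $b$. Discarding the later entries, the density of $\Pb$ with respect to $\Pb'$ is $\Lambda=\prod_{i=n+1}^{n+r}p_{\sigma_b}(X_{b,i})/p_{\sigma'}(X_{b,i})$. Since $D_{\chi^2}(p_{\sigma_b},p_{\sigma'})\le4\theta^2/(1-\theta)\le5\theta^2$, we have $\Eb'\Lambda^2\le(1+5\theta^2)^r\le\exp(6)$. The Cauchy--Schwarz inequality gives $\Pb(F_{b,n})\le\exp(3)\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
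Call a gamble $b$ \emph{deceptive} if the event in Lemma~\ref{lem:couple}(ii) holds and $F_{b,n}$ fails for every multiple $n$ of $r$ in $[0,n_0]$. There are at most $1+n_0\theta^2\le N$ such multiples. For small $c_0$, a gamble therefore fails to be deceptive with probability at most $0.08+21N\sqrt\delta\le0.09$. By Markov's inequality, at least $M/2$ gambles are deceptive with probability at least $0.82$.

Suppose this happens, and let $u$ be any time in the first $K$ episodes. At most $K$ tours have been made, so some deceptive $b$ has $n_b(u)\le2K/M=n_0$. Then $\Rc_u$ contains $P^{b,n}$, where $n=r\lfloor n_b(u)/r\rfloor$. By \eqref{eq:fake} and optimism, the agent does not play the safe action in any of the $K$ episodes.

By Hoeffding's inequality, every gamble has $\ip{\sigma_b}\omega\ge-d/6$, except with probability $M\exp(-d/72)\le0.01$. Each tour then has expected cost at least $\theta/24$ more than the safe action. Given the gamble used, the cost of a tour lies in an interval of length $1/2$. By the Azuma--Hoeffding inequality, the total cost falls below the sum of its conditional means by more than $K\theta/48$ with probability at most $\exp(-K\theta^2/288)\le0.01$. Both numerical bounds use $N\ge C\ln A$. With probability at least $0.8$ we conclude that $R_K\ge K\theta/48\ge c_0N\sqrt{AK}$.
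\end{proof}

\subsection{Local regions}\label{subsec:local}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
A local region may use the costs, so we hide $\omega$ in the transitions.

\medskip\noindent\textbf{The case $K\ge N^2A$.} Remove the extra cost from the losing outcomes. Let them lead instead to a penalty state, which leads to $g$ at cost $1/2$. The costs no longer depend on $\omega$, and \eqref{eq:tour}, \eqref{eq:fake} and Lemma~\ref{lem:couple} are unchanged.

Put $\sigma'=\sigma^{b,\lfloor n_0\rfloor}$. Now call $b$ deceptive if the event in Lemma~\ref{lem:couple}(ii) holds and, for every $n\le n_0$, the set $\Pc_b$ built from $n$ samples contains $p_{\sigma'}$. By Lemma~\ref{lem:couple}(i), and validity for the policy that always tours through $b$, the second condition has probability at least $0.99$. So again at least $M/2$ gambles are deceptive with probability at least $0.82$.

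With probability at least $0.99$, the region also contains $P$ throughout the agent's run. Being a product, it then contains $P^{b,\lfloor n_0\rfloor}$ whenever a deceptive gamble $b$ has at most $n_0$ samples. The rest of the proof of (a) applies, with probability at least $0.79$. Finally, $N^2A\le N\sqrt{AK}$ in this case.

\medskip\noindent\textbf{The case $K<N^2A$.} It suffices to show $R_K\ge c_0N^2A$. Take $\theta=1$ and $\sigma_b=\omega$ for all $b$, so that every gamble loses. Losing outcomes now lead back to $\si$ at no extra cost, and the others lead to $g$. Each tour costs $1/4$, and we let the safe action cost $3/4$. Then $B_*\le1$. Only the safe action can end an episode, so $R_K$ is a quarter of the number of tours.

Put $n_0=d/4$. For a gamble $b$, let $\sigma'$ agree with $\omega$ at the indices $j$ seen in the first $n_0$ samples of $b$, and give it fresh uniform signs elsewhere. Then $\sigma'$ and $\omega$ have the same joint law with these samples. So with probability at least $0.99$, the sets $\Pc_b$ built from at most $n_0$ samples all contain $p_{\sigma'}$. At least $3d/4$ signs are fresh, so with probability at least $0.99$ the vectors $\sigma'$ and $\omega$ differ in more than $d/3$ places. In that case, repeating the tour through $b$ under $p_{\sigma'}$ reaches $g$ at expected cost less than $3/4$.

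With probability at least $0.95$, at least $M/2$ gambles have both properties and the region always contains $P$. The agent then cannot play the safe action until each of these gambles has more than $n_0$ samples. Hence $R_K\ge Mn_0/8\ge c_0N^2A$.
\end{proof}

\subsection{Larger costs-to-go and average costs}
Multiplying all costs by $B$ multiplies both $B_*$ and the regret by $B$. If the costs must stay below $1$, we recover the factor $B$ for sets that are not grossly too wide. The usual valid reverse KL balls have squared Hellinger diameter $\tilde O(N/n)$, so they meet the hypothesis below once $NA$ exceeds a logarithmic factor.

\begin{corollary}\label{cor:B}
Let $A\ge2$, $N\ge C\ln A$, $K\ge N^2A$ and $B\ge1$. Suppose the sets used by EVI with doubling form a local region valid at level $1/100$. Suppose also that, for $n\le BK$, any two members of a set built from $n$ samples satisfy $d_H^2\le c_0N^2A/n$. Then $\Eb R_K\ge c_0BN\sqrt{AK}$ on some SSP with $B_*\le B$.
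\end{corollary}
\begin{proof}
Modify the first instance of Section~\ref{subsec:local}. The penalty state and the safe action now move to $g$ with probability $1/B$, and otherwise stay in place. The safe action costs $\gamma=\frac1{4B}+\frac14-\frac\theta{12}\le\frac12$, so repeating it has value $B\gamma$. A tour has expected cost $\frac14+\frac B4(1+\theta\ip\sigma\omega/d)$.

As before, the following hold with probability at least $0.8$. The sets contain the true distributions, entering the tree is suboptimal by at least $B\theta/24$, and throughout the $K$ episodes
\[
x_{\si}\le B\gamma-B\theta/24\le B\gamma(1-\theta/12).
\]
If the safe action is played with minimiser $q$, then $x_{\si}\ge\gamma+q(\si)x_{\si}$. Hence $1-q(\si)\ge(1+\theta/12)/B$, and the Hellinger distance from $q$ to the true distribution is at least
\[
\sqrt{1-q(\si)}-\sqrt{1/B}\ge\frac{\theta}{25\sqrt B}.
\]
For small $c_0$ this is impossible when $BK/100<n\le BK$. So the safe action is played at most $BK/20$ times.

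By Markov's inequality, with probability at least $0.9$ the first $BK/20$ entries of its stream contain $g$ at most $K/2$ times. Thus with probability at least $0.7$ the agent enters the tree at least $K/2$ times. The expected regret is the expected sum of the non-negative gaps $c(s,a)+\ip{p_{s,a}}{J^*}-J^*_s$ of the actions played, so it is at least $0.7KB\theta/48$.
\end{proof}

In an average-cost problem there is no goal, and the MDP is communicating with diameter $D$ and optimal average cost $\rho^*$. The regret after $T$ steps is the total cost minus $T\rho^*$, and its minimax order is $\sqrt{DNAT}$ \cite{JOA,ZJ}. Here we call an agent optimistic if it always follows a deterministic stationary policy $\pi$ with $\min_sc(s,\pi(s))\le\rho^*(\tilde P)$ for all communicating $\tilde P$ in a current or earlier region. This holds whenever $\pi$ attains the least average cost over that region.

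\begin{corollary}\label{cor:avg}
Let $A\ge2$ and $N=6d\ge C\ln A$, with $d$ a power of two. Let $T=K\ell$ with $K\ge N^2A$. For any agent optimistic for a count-based region valid at level $c_0/N^2$, there is a communicating MDP with $D\le2\ell=O(\ln N)$ on which the regret is at least $c_0N\sqrt{AT/\ln N}$ with probability at least $3/4$.
\end{corollary}
\begin{proof}
In Section~\ref{subsec:inst}, delete the unreachable states and replace $g$ by $\si$. Give the $i$-th leaf one more action, which leads surely to the $i$-th outcome. Then $D\le2\ell$. These new actions and the losing outcomes cost $1$, entering the tree costs $\frac14+\frac\theta{12}$, and every other action costs $\frac12$.

The safe loop shows that $\rho^*\le\frac12$. A tour through a gamble has expected cost $\frac\ell2+\frac\theta{12}+\frac\theta{4d}\ip\sigma\omega$, and a tour through a new action costs at least $\frac\ell2+\frac14$. So the kernels in \eqref{eq:fake} have optimal average cost below $\frac12$. A policy that uses the safe action has all its costs at least $\frac12$, so an optimistic agent does not choose it from a region containing one of them. Lemmas~\ref{lem:couple} and~\ref{lem:reorder} and the proof of Theorem~\ref{thm:lower}(a) now apply, with returns to $\si$ in place of episodes.
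\end{proof}

\section{Regret of EVI without validity}\label{sec:upper}
Fix $\delta\in(0,1)$. For a set built from $n\ge1$ samples with empirical distribution $\hat p$, write
\[
\iota=\iota(n)=3\ln\frac{4NA(n+1)}\delta,\qquad\hat p^*=\frac{n\hat p+\iota\delta_g}{n+\iota}.
\]
The centre $\hat p^*$ is tilted towards the goal, much as in \cite{TZ,FS}. We consider three kinds of sets.
\begin{enumerate}
\item[(i)] The ball $D_{KL}(\hat p,q)\le\kappa\iota/n$ or the ball $d_H(\hat p,q)^2\le\kappa\iota/n$, with $\kappa\ge1$.
\item[(ii)] The ball $D_{KL}(q,\hat p^*)\le\kappa\iota/n$ or the ball $D_{\chi^2}(q,\hat p^*)\le\kappa\iota/n$, with $\kappa\ge51$.
\item[(iii)] The ball $\sum_{j\in\Sc}|q_j-\hat p_j|\le\epsilon$, where $\epsilon=\iota/(\eta n)$ and $\eta=\min\{1,\sqrt{NA/K}\}$. Here we also allow $\hat U^{\dagger,0}$, with the same radius, in place of $\hat U$.
\end{enumerate}
We set $\kappa=1$ in case (iii), and $\eta=0$ in cases (i) and (ii). Every set has a member with positive mass at $g$. So the operator maps a large enough cube $[0,y]^N$ into itself, and a fixed point exists by Brouwer's theorem. Any non-negative fixed point may be used.

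\begin{thm}\label{thm:upper}
In each of the cases (i)--(iii), with probability at least $1-\delta$, EVI with doubling satisfies
\[
R_K\le CB_*\Big(\sqrt{\kappa NAK}+(\kappa+N)NA\Big)\ln^2\frac{2\kappa NAKB_*}{c_{\min}\delta}.
\]
\end{thm}

For average costs, Step 2 instead solves $\rho\mathbf 1+x=\hat Ux$. In case (i) there is a $\gamma\in(0,1)$ such that, for every state $z$, every set has a member with mass at least $\gamma$ at $z$. Then $\spn(\hat Ux)\le1+(1-\gamma)\spn(x)$, so Brouwer's theorem gives a solution modulo constants. With the reverse KL-divergence this is KL-UCRL \cite{FCG} with known costs, a smaller radius and the doubling rule above.

\begin{thm}\label{thm:avg}
Consider a communicating MDP with $N\ge2$, diameter $D$ and optimal bias $h^*$, and put $B=\max\{1,\spn(h^*)\}\le D$. In case (i), for each $T$, with probability at least $1-\delta$ the regret is at most
\[
C\Big(\sqrt{\kappa BNAT}+D(\kappa+N)NA\Big)\iota(T)^2 .
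\]
\end{thm}

We prove the two theorems together. For an SSP put $h=J^*$, $\rho=\rho^*=0$, $B=H=B_*$ and $\Vc=\{h\}$. For average costs put $h=h^*$, normalised to have minimum $0$, and $H=D$ and $\Vc=\{h,\tau_1,\dots,\tau_N\}$. Here $\tau_z(s)\le D$ is the least expected time from $s$ to $z$. In both settings
\[
\rho^*+h_s=\min_a\{c(s,a)+\ip{p_{s,a}}h\},
\]
and each vector in $\Vc$ is non-negative and vanishes somewhere.

\begin{lemma}\label{lem:event}
There is an event $\Ec$ of probability at least $1-\delta/4$ on which the following hold for every pair, with distribution $p$ and stream $(X_i)$, and every $n\ge1$:
\begin{align}
&W(\lambda):=\prod_{i\le n}\Big(1-\lambda+\lambda\frac{v(X_i)}{\ip pv}\Big)\le\exp(\iota)\quad\text{for }\lambda\in[0,1],\ v\in\Vc,\ \ip pv>0,\label{eq:E1}\\
&\ip{p-\hat p}h\le\sqrt{2\iota\Var_p(h)/n}+H\iota/n,\label{eq:E2}\\
&D_{KL}(\hat p,p)\le(N+2)\iota/n.\label{eq:E3}
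\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:E1} we use the universal portfolio argument of \cite{CO}. The polynomial $W$ is a non-negative combination of the functions $\binom nk\lambda^k(1-\lambda)^{n-k}$, each of which is at most $1$ and has integral $1/(n+1)$. So $\max W\le(n+1)\int_0^1W$. The integral has mean $1$, so \eqref{eq:E1} fails for a given $v$ with probability at most $(n+1)\exp(-\iota)$.

Bernstein's inequality gives \eqref{eq:E2}. The method of types, $\Pb(nD_{KL}(\hat p,p)>y)\le(n+1)^{N+1}\exp(-y)$, gives \eqref{eq:E3}. Each of these fails with probability at most $\exp(-\iota)$. Summing over pairs, over $v$ and over $n$ gives less than $\delta/4$.
\end{proof}

\subsection{Reverse KL-divergence and Hellinger distance}
\begin{lemma}\label{lem:rkl}
On $\Ec$, for each $v\in\Vc$ there is a $q$ with $D_{KL}(\hat p,q)\le\iota/n$ and $\ip qv\le\ip pv$. This $q$ lies in both sets of case (i).
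\end{lemma}
\begin{proof}
If $\ip pv=0$ then almost surely $\ip{\hat p}v=0$, and we take $q=\hat p$. Otherwise let $y=v/\ip pv-1$, and choose $z$ with $y_z=-1$. Let $\lambda$ maximise $f(\lambda)=\sum_j\hat p_j\ln(1+\lambda y_j)$ on $[0,1]$. Then $f(\lambda)\ge0$, so $1+\lambda y_j>0$ on the support of $\hat p$. Optimality gives $\lambda f'(\lambda)\ge0$ and $(1-\lambda)f'(\lambda)\le0$.

The weights $\hat p_j/(1+\lambda y_j)$ on that support sum to $1-\lambda f'(\lambda)$. Let $q$ be these weights with the missing mass added at $z$. Then $\ip qy=(1-\lambda)f'(\lambda)\le0$, and $D_{KL}(\hat p,q)\le f(\lambda)\le\iota/n$ by \eqref{eq:E1}.
\end{proof}

\subsection{KL-divergence and $\chi^2$-divergence}
\begin{lemma}\label{lem:chi}
On $\Ec$, both sets of case (ii) contain a $q'$ with $\ip{q'}{J^*}\le\ip p{J^*}$.
\end{lemma}
\begin{proof}
Put $u=\iota/n$, so that $\hat p^*=(\hat p+u\delta_g)/(1+u)$. It suffices to find such a $q'$ with $D_{\chi^2}(q',\hat p^*)\le51u$. If $u>1$, take $q'=\delta_g$, whose divergence is at most $1/u$.

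If $u\le1$, take $q$ from Lemma~\ref{lem:rkl}, so that $d_H(q,\hat p)^2\le u$. Let $\bar q_j=\min\{q_j,4\hat p_j\}$ and $q'=\bar q+m\delta_g$, where $m$ is the mass removed. Then $\ip{q'}{J^*}\le\ip q{J^*}$. If $q_j>4\hat p_j$ then $q_j\le4(\sqrt{q_j}-\sqrt{\hat p_j})^2$, so $m\le4u$. Also $(\bar q_j-\hat p_j)^2\le9\hat p_j(\sqrt{q_j}-\sqrt{\hat p_j})^2$, so $\sum_j\bar q_j^2/\hat p_j\le1+9u$, summing over the support of $\hat p$. The Cauchy--Schwarz inequality at the coordinate $g$ now gives
\[
1+D_{\chi^2}(q',\hat p^*)\le(1+u)\Big(\sum_j\frac{\bar q_j^2}{\hat p_j}+\frac{m^2}u\Big)\le(1+u)(1+25u)\le1+51u.\qedhere
\]
\end{proof}

\subsection{The $\ell_1$-norm}
A radius of order $1/n$ is eventually too small for exact optimism. We compare instead with a slightly concave function of $J^*$. Let
\[
\psi(y)=(1+\eta)B_*^{\eta/(1+\eta)}y^{1/(1+\eta)}.
\]
Then $\psi'\ge1$ on $(0,B_*]$, and $\psi(y)\le y+\eta B_*$ by Young's inequality.

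\begin{lemma}\label{lem:l1}
On $\Ec$, the ball of case (iii) contains a $q$ with $\ip q{\psi(J^*)}\le\psi(\ip p{J^*})$.
\end{lemma}
\begin{proof}
Put $v=\psi(J^*)$ and $\mu=\ip p{J^*}$. If $\epsilon\ge1$ take $q=\delta_g$, and if $\mu=0$ take $q=\hat p$. Otherwise obtain $q$ from $\hat p$ by moving mass $\epsilon$ from the highest values of $v$ to $g$. Let $t$ be the lowest value from which mass is moved. Then
\[
\ip qv=\ip{\hat p}{\min\{v,t\}}-\epsilon t .
\]
This is at most $t$, so we may assume $t>\psi(\mu)$. Define
\[
F(y)=\exp\Big(\frac\eta t\big(\min\{\psi(y),t\}-\psi(\mu)\big)\Big).
\]
Since $\eta\psi'^2/\psi+\psi''=0$, the function $F$ is concave where $\psi\le t$. It is increasing there and constant afterwards, so it is concave on $[0,\infty)$. As $F(\mu)=1$ and $F(0)>0$, its tangent at $\mu$ is $1-\lambda+\lambda y/\mu$ for some $\lambda\in[0,1]$. By \eqref{eq:E1}, $\prod_{i\le n}F(J^*(X_i))\le\exp(\iota)$. Taking logarithms gives $\ip{\hat p}{\min\{v,t\}}-\psi(\mu)\le t\iota/(\eta n)=\epsilon t$.
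\end{proof}

\subsection{Bounding the regret}
For an unvisited pair the set contains every distribution, so it has members with the inequalities of Lemmas~\ref{lem:rkl}--\ref{lem:l1}.

\begin{lemma}\label{lem:opt}
On $\Ec$, every fixed point used for an SSP satisfies $0\le x\le J^*+\eta B_*$. Every solution used for average costs satisfies $\rho\le\rho^*$ and $\spn(x)\le D$.
\end{lemma}
\begin{proof}
For an SSP, apply Lemma~\ref{lem:compare} with $a_s$ an optimal action and $q_s$ from the relevant lemma above. In cases (i) and (ii) take $v=J^*$. In case (iii) take $v=\psi(J^*)$, noting that $\psi'\ge1$ gives $\psi(J^*_s)\ge c(s,a_s)+\psi(\ip{p_{s,a_s}}{J^*})$. For $\hat U^{\dagger,0}$ we also use that $\max\{\ip{\hat p}x-\epsilon\max(x),0\}\le\ip qx$ for every $q$ in the ball.

For average costs, let $s$ maximise $x-h$. Take an optimal action $a$ at $s$, and $q\in\Pc_{s,a}$ with $\ip qh\le\ip{p_{s,a}}h$. Then
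\[
\rho+x_s\le c(s,a)+\ip qh+x_s-h_s\le\rho^*+x_s .
\]
At a minimiser of $x$ we see that $\rho\ge c_{\min}>0$. Now fix $z$ and let $s$ maximise $x-\tau_z$. If $s\ne z$, some action at $s$ has a $q$ in its set with $\ip q{\tau_z}\le\tau_z(s)-1$. The same calculation gives $\rho+x_s\le x_s$, a contradiction. Hence $x-\tau_z$ is largest at $z$, and $\max x\le x_z+D$.
\end{proof}

We use Freedman's inequality in the following form. If $Y_t$ are martingale differences with $|Y_t|\le1/\lambda$, then with probability at least $1-\delta/4$,
\begin{equation}\label{eq:freedman}
\sum_{t\le T}Y_t\le\lambda\sum_{t\le T}\Var(Y_t\mid\text{past})+\frac{\ln(4/\delta)}\lambda\qquad\text{for all }T.
\end{equation}
It follows from $\exp(y)\le1+y+y^2$ on $[-1,1]$ and Ville's inequality.

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:avg}]
We work on $\Ec$ and on three events of the form \eqref{eq:freedman}. For an SSP, let $T$ be any time within the first $K$ episodes and put $Z=K$. For average costs put $Z=1+T/B$. Let $L=\iota(T)$. Let $\Gamma=\kappa+N$, with $1/\eta$ added in case (iii).

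At step $t$ the agent is at $s_t$, pays $c_t$, and moves to $s_t'\sim p_t$. Let $x_t$ be the solution in use. Let $n_t$ be the number of samples in use for the pair played, or $1$ if there are none. By doubling, $\sum_tn_t^{-1}\le NAL$, and Step 2 is carried out at most $NAL$ times.

For an SSP put $w_t=h-x_t+\eta H$. For average costs put $w_t=h-x_t$, shifted to have minimum $0$. By Lemma~\ref{lem:opt}, $0\le w_t\le2H$. Write $V_t=\Var_{p_t}(h)$ and $V'_t=\Var_{p_t}(w_t)$.

\medskip\noindent\textbf{The error in one step.} We claim that
\begin{equation}\label{eq:step}
c_t-\rho^*\le x_t(s_t)-\ip{p_t}{x_t}+\xi_t,\qquad
\xi_t=C\Bigg(\sqrt{\frac{\kappa LV_t}{n_t}}+\sqrt{\frac{\Gamma LV'_t}{n_t}}+\frac{H\Gamma L}{n_t}\Bigg).
\end{equation}
For an unvisited pair this holds because $\spn(x_t)\le2H$. Otherwise, in cases (i) and (ii), we have $c_t-\rho^*\le x_t(s_t)-\ip q{x_t}$ for a member $q$ of the set. This $q$ satisfies $d_H(q,\hat p)^2\le6\kappa L/n_t$, using $d_H(\hat p^*,\hat p)^2\le2L/n_t$ in case (ii). In case (iii) the same inequality holds with $q=\hat p$, up to an extra term $\epsilon\max(x_t)\le2H\Gamma L/n_t$.

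By \eqref{eq:E3}, all squared Hellinger distances between $q$, $\hat p$ and $p_t$ are at most $C\Gamma L/n_t$. Now write
\[
\ip{p_t-q}{x_t}=\ip{p_t-\hat p}h+\ip{\hat p-q}h-\ip{p_t-q}{w_t}.
\]
Bound the first term by \eqref{eq:E2}. By Lemma~\ref{lem:hell}, the second is at most
\[
2\big(\sqrt{V_t}+Hd_H(\hat p,p_t)\big)d_H(q,\hat p)+Hd_H(q,\hat p)^2,
\]
and the third is at most $2\sqrt{V'_t}\,d_H(q,p_t)+2Hd_H(q,p_t)^2$ in absolute value. This proves \eqref{eq:step}.

\medskip\noindent\textbf{The sum of the gaps.} Let $\Delta_t=c_t-\rho^*+\ip{p_t}h-h(s_t)\ge0$. By \eqref{eq:step},
\[
\Delta_t\le\xi_t+\ip{p_t}{w_t}-w_t(s_t).
\]
In particular $w_t(s_t)-\ip{p_t}{w_t}\le\xi_t$, and so $V'_t\le\ip{p_t}{w_t^2}-w_t(s_t)^2+4H\xi_t$. With $\phi_t=w_t+w_t^2/(4H)\in[0,3H]$, these two bounds add to give
\begin{equation}\label{eq:pot}
\Delta_t+\frac{V'_t}{4H}\le2\xi_t+\ip{p_t}{\phi_t}-\phi_t(s_t).
\end{equation}
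The sum $\sum_t(\phi_t(s'_t)-\phi_t(s_t))$ telescopes, except when $x_t$ changes or an episode ends. Since $\phi_t(g)\le2\eta H$, it is at most $3HNAL+2\eta HZ$.

As $\phi_t$ is a $2$-Lipschitz function of $w_t$, we have $\Var_{p_t}(\phi_t)\le4V'_t$. Apply \eqref{eq:freedman} with $\lambda=1/(32H)$ to $\ip{p_t}{\phi_t}-\phi_t(s_t')$, stopped if $w_t$ ever leaves $[0,2H]$. The sum of these differences is at most $\sum_tV'_t/(8H)+32HL$.

By the AM--GM inequality, the middle term of $2\xi_t$ is at most $V'_t/(8H)+CH\Gamma L/n_t$. So when we sum \eqref{eq:pot}, the terms in $V'_t$ cancel. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:gaps}
\sum_t\Delta_t\le CL\sqrt{\kappa NA\textstyle\sum_tV_t}+CH\Gamma NAL^2+2\eta HZ .
\end{equation}

\noindent\textbf{The total variance.} Let $R$ be the positive part of the regret at time $T$. For an SSP this regret is $\sum_tc_t$ minus $J^*(\si)$ times the number of episodes started. In both settings $\sum_tc_t\le BZ+R$.

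Since $h(s_t)-\ip{p_t}h\le c_t$ and $0\le h\le B$, we have
\[
V_t\le\ip{p_t}{h^2}-h(s_t)^2+2Bc_t .
\]
Telescoping gives $\sum_t(h(s'_t)^2-h(s_t)^2)\le B^2$. Also $\Var_{p_t}(h^2)\le4B^2V_t$. Applying \eqref{eq:freedman} with $\lambda=1/(8B^2)$ and rearranging,
\begin{equation}\label{eq:var}
\sum_tV_t\le18B^2L+4B^2Z+4BR .
\end{equation}

\noindent\textbf{Solving for the regret.} By the definition of $\Delta_t$, the regret at time $T$ is at most
\[
\sum_t\Delta_t+B+\sum_t\big(h(s'_t)-\ip{p_t}h\big).
\]
By \eqref{eq:freedman} with $\lambda=1/(16B\sqrt Z)$ and \eqref{eq:var}, the last sum is at most $R/4+18BL\sqrt Z$. Substitute \eqref{eq:var} into \eqref{eq:gaps}. The resulting term in $\sqrt R$ is at most $R/4+CB\kappa NAL^2$. Hence
\begin{equation}\label{eq:final}
R\le CL^2\big(B\sqrt{\kappa NAZ}+H\Gamma NA\big)+4\eta HZ .
\end{equation}
This proves Theorem~\ref{thm:avg}.

In case (iii) we have $NA/\eta+\eta K\le NA+2\sqrt{NAK}$. So for an SSP, \eqref{eq:final} is the bound of Theorem~\ref{thm:upper} with $L$ in place of the logarithm. It also shows that $c_{\min}T\le CB_*\kappa N^2AK\,\iota(T)^2$ at every time $T$ within the first $K$ episodes. These episodes therefore end, and $L\le C\ln(2\kappa NAKB_*/(c_{\min}\delta))$ when they do.
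\end{proof}

\subsection{Discussion of results}
With $\kappa=N+2$, the reverse KL balls form a valid local region by \eqref{eq:E3}. Theorem~\ref{thm:upper} then gives regret $\tilde O(N\sqrt{AK}+N^2A)$ when $B_*\le1$. So Theorem~\ref{thm:lower}(b) is tight for every $K$, up to logarithmic factors. With $\kappa=1$ the same algorithm has the minimax rate once $K\ge N^3A$. Both versions plan by solving the convex program of \cite[\S3.2]{FS}, and they differ only in the radius.

Theorem~\ref{thm:lower} needs some restriction on the region. Let $x$ be the fixed point computed from the current data in case (i) with $\kappa=1$. The event $\Ec$ concerns only the streams, so the region $\{\tilde P:J^*_{\tilde P}\ge x\}$ is valid by Lemma~\ref{lem:opt}. Our agent is optimistic for it and has the minimax rate. This region uses the costs and also couples different pairs, so it is neither count-based nor local.

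\section{Conclusion}
The factor $\sqrt N$ in the regret bounds for optimism over confidence regions is a real loss. It cannot be removed by a sharper analysis, by another divergence, or by coupling the transition counts of different pairs. It can be removed by asking only that the sets contain a model at least about as favourable as the true one. EVI then has the minimax rate, and so does the operator $\hat U^{\dagger,0}$ of \cite{FS}.

Some questions remain. We do not know whether Theorem~\ref{thm:lower}(a) holds at a constant level $\delta$. It also does not cover regions that use the order in which actions were taken, which can reveal the costs. Finally, we have not found the best radii for the two supremum norms of \cite{FS}.

\appendix
\section{Lemma on the Hellinger distance}
\begin{lemma}\label{lem:hell}
If $\spn(v)\le H$, then for all distributions $p$ and $q$,
\[
|\ip{q-p}v|\le2\sqrt{\Var_p(v)}\,d_H(q,p)+Hd_H(q,p)^2,\qquad
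\sqrt{\Var_q(v)}\le\sqrt{\Var_p(v)}+Hd_H(q,p).
\]
\end{lemma}
\begin{proof}
Subtract $\ip pv$ from $v$, so that $|v|\le H$. For the first bound, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and use the Cauchy--Schwarz inequality. For the second, $\sqrt{\Var_q(v)}\le\|\sqrt q\,v\|_2\le\|\sqrt p\,v\|_2+H\|\sqrt q-\sqrt p\|_2$.
\end{proof}

\end{document}
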